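# Mixing of random-walk conditional sequential Monte Carlo in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *iterated random-walk conditional sequential Monte Carlo (i-RW-CSMC)* algorithm of Finke and Thiery (2023) samples the $T$ latent states, each of dimension $D$, of a state-space model. With backward sampling, it is predicted to need $O(D)$ iterations whatever the value of $T$. The prediction rests on limits of acceptance rates in models which factorise over coordinates and over time. We prove non-asymptotic convergence bounds of this order without either factorisation and without log-concavity. We assume that the log-potentials are smooth and that the smoothing distributions satisfy a uniform logarithmic Sobolev inequality. For any fixed number of particles and from a cold start, the one-dimensional marginals then converge on average in $O(D)$ iterations, and any fixed number of consecutive states converges in total variation in $O(D\log D)$ iterations. Both bounds are uniform in $T$. If $T\le e^D$, the whole path converges in $O(D\log(DT))$ iterations, which is sharp when $T\ge D$. For smooth Lipschitz log-potentials, we also determine the order of the spectral gap for every $T$. The proofs rest on an exact factorisation of the Markov kernel through a channel which adds Gaussian noise to a random subset of the states.

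## 1. Introduction

### 1.1. Summary

This work concerns the number of Markov chain Monte Carlo (MCMC) iterations needed to sample the joint smoothing distribution of a state-space model when the time horizon $T$ and the state dimension $D$ are both large.

Each of the two standard methods copes with only one of these quantities. Random-walk Metropolis on the whole path ignores the temporal structure and needs order $DT$ iterations. Conditional sequential Monte Carlo (CSMC; Andrieu, Doucet and Holenstein, 2010) with backward sampling (Whiteley, 2010) scales well in $T$, but Finke and Thiery (2023) proved that it needs exponentially many particles in $D$.

Finke and Thiery therefore introduced the i-RW-CSMC algorithm, which places the particles near the current path. They argued that $O(D)$ iterations control a fixed-dimensional marginal, independently of $T$. Their evidence consists of limits of acceptance rates and jumping distances as $D\to\infty$, at stationarity, for models with independent and identically distributed coordinates. Uniformity in $T$ further required independence over time, which they conjectured to be unnecessary. Such limits show that the chain moves, but they do not bound its distance from the target.

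We prove that the predicted complexity holds for general smooth models satisfying a uniform logarithmic Sobolev inequality. Table 1 summarises the bounds.

**Table 1.** Iterations of i-RW-CSMC with backward sampling needed for a fixed accuracy from a cold start. The number of particles is fixed and the proposal variance is $\ell/D$, for a sufficiently small constant $\ell$.

| Quantity controlled | Iterations | Horizon |
|---|---|---|
| One-dimensional marginals, on average | $O(D)$ | any $T$ |
| Any fixed number of consecutive states, in total variation | $O(D\log D)$ | any $T$ |
| Whole path, in total variation | $O(D\log(DT))$ | $T\le e^D$ |

A spectral gap would not give these bounds. A cold start has $\chi^2$-divergence exponential in $DT$, so a gap of order $1/D$ yields only $O(D^2T)$ iterations. We must show that the $T$ dependent accept–reject decisions within one iteration remove relative entropy *simultaneously*.

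To do so, we show that one iteration can be simulated exactly after a random fraction of the current states has been replaced by noisy copies. Adding this noise already contracts relative entropy. By the data-processing inequality, resampling and backward sampling cannot undo the contraction.

### 1.2. Related work

Local CSMC methods go back to Shestopaloff and Neal (2018), and Corenflos and Finke (2024) develop gradient-based versions. For standard CSMC with backward sampling, Lee, Singh and Vihola (2020) proved an $O(T)$ mixing time. Karjalainen et al. (2023) improved it to $O(\log T)$. Both results require strong mixing and sufficiently many particles, with constants that deteriorate exponentially in $D$ for product models.

For $T=1$, Andrieu et al. (2024) turned the scaling of Roberts, Gelman and Gilks (1997) into non-asymptotic bounds for random-walk Metropolis. Pozza and Zanella (2024) showed that multiple proposals give at most a logarithmic gain for log-concave targets. Component-wise samplers are studied by Tong, Morzfeld and Marzouk (2020) under block-wise log-concavity, by Kwon, Jones and Qin (2026) through spectral gaps, and by Blanca and Rafid (2026) through entropy on discrete spaces. Those samplers are built from invariant single-block updates, whereas the i-RW-CSMC kernel is not.

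We use several known ideas.

- The particles are generated from auxiliary centres, as in Tjelmeland (2004) and Corenflos and Särkkä (2023).
- Contraction under Gaussian noise comes from the analysis by Chen et al. (2022) of the proximal sampler of Lee, Shen and Tian (2021).
- We apply the entropy tensorisation inequality of Ascolani, Lavenant and Zanella (2024).
- Comparing a channel with an erasure channel is a standard route to strong data-processing inequalities (Polyanskiy and Wu, 2017), and our coin-tossing construction is a splitting in the sense of Nummelin (1978).
- Combining a logarithmic Sobolev inequality with finite speed of propagation follows Stroock and Zegarlinski (1992).

The main new ingredient is the factorisation in Proposition 3.1, which holds although the particle weights are unbounded.

### 1.3. Contributions and structure

**Section 2** reviews the model and the algorithm.

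**Section 3** analyses a single iteration.

- *Proposition 3.1* factorises the kernel through a Gaussian channel.
- *Proposition 3.2* deduces a contraction of relative entropy at a rate free of $T$.
- *Theorem 3.3* gives matching bounds on the spectral gap for Lipschitz log-potentials.

**Section 4** treats convergence from a cold start.

- *Proposition 4.1* shows that the chain stays where the gradients are of order $\sqrt D$.
- *Theorem 4.2* bounds the error for the whole path, and *Proposition 4.3* gives a lower bound.
- *Theorem 4.4* bounds the error of marginals for arbitrary $T$.

The proofs are in the appendix.

### 1.4. Notation and conventions

We write $[n]=\{1,\dots,n\}$ and $[n]_0=\{0,\dots,n\}$. A path is $x=x_{1:T}\in(\mathbb R^D)^T$, and $\nabla_t$ is the gradient in $x_t$. Quantities with time index outside $[T]$ are to be ignored.

Relative entropy is $\mathrm{KL}$, total variation distance is $\|\cdot\|$, and $\|\cdot\|_J$ is the total variation distance between the marginals of $(x_t)_{t\in J}$. The quadratic Wasserstein distance is $W_2$. For laws on $\mathbb R$, we put $\varrho(\mu,\nu)=\inf\mathbb E[1\wedge|X-Y|]$, the infimum being over couplings. Thus $\varrho$ is bounded both by $\|\cdot\|$ and by $W_2$.

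A law $\pi$ satisfies the *logarithmic Sobolev inequality* $\mathrm{LSI}(\alpha)$ if
$$\mathrm{KL}(\nu|\pi)\le\frac1{2\alpha}\int\Big|\nabla\log\frac{d\nu}{d\pi}\Big|^2d\nu\qquad\text{for all }\nu .$$
The spectral gap of its Langevin diffusion is $\gamma(\pi)=\inf_g\pi(|\nabla g|^2)/\mathrm{var}_\pi(g)$. For a random variable $F\ge0$, we write
$$\mathrm{Ent}(F|B)=\mathbb E[F\log F|B]-\mathbb E[F|B]\log\mathbb E[F|B].$$

## 2. Existing methodology: the i-RW-CSMC algorithm

### 2.1. Feynman–Kac model

The target is
$$\pi(dx)\propto e^{-V(x)}dx,\qquad V(x)=\sum_{t=1}^TV_t(x_{t-1},x_t),$$
where $V_1$ depends only on $x_1$. We also write $V_t(x)$ for $V_t(x_{t-1},x_t)$. The following assumption is in force throughout.

**A1.** Each $V_t$ is twice continuously differentiable, with $\|\nabla^2V_t\|_{\rm op}\le L$. ◁

It implies that $\|\nabla^2V\|_{\rm op}\le2L$.

**Example (state-space model).** If the transition densities are $m_t$ and the observation likelihoods are $G_t$, then $V_t=-\log m_t-\log G_t$, and $\pi$ is the joint smoothing distribution. ◁

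### 2.2. Description of the algorithm

Fix $N\ge1$ and $h>0$.

> **Algorithm 1 (i-RW-CSMC with backward sampling).** Given a path $x$:
>
> 1. For $t\in[T]$, set $z_t^0=x_t$, draw a centre $u_t\sim\mathrm N(x_t,hI)$, and draw $z_t^1,\dots,z_t^N\sim\mathrm N(u_t,hI)$ independently.
> 2. For $t=1,\dots,T$, set $\omega_t^n=\exp\{-V_t(z_{t-1}^{A_{t-1}^n},z_t^n)\}$ for $n\in[N]_0$. If $t<T$, set $A_t^0=0$ and draw $A_t^1,\dots,A_t^N$ independently, with probabilities proportional to $\omega_t^{0:N}$.
> 3. For $t=T,\dots,1$, draw $K_t=n\in[N]_0$ with probability proportional to $\omega_t^n\exp\{-V_{t+1}(z_t^n,z_{t+1}^{K_{t+1}})\}$.
> 4. Return $X'=(z_1^{K_1},\dots,z_T^{K_T})$.

This is the algorithm of Finke and Thiery, without their forced-move option, with proposal variance $\ell/D=2h$. One iteration evaluates $O(NT)$ potentials.

### 2.3. Induced $\pi$-invariant Markov kernel

Let $P$ be the kernel of Algorithm 1. Given the centres, the algorithm is a standard CSMC update with backward sampling for
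$$\pi(dx|u)\propto\exp\{-V(x)-|x-u|^2/(2h)\}\,dx$$
(Corenflos and Särkkä, 2023). Hence, if $X\sim\pi$, then $(X',u)$ has the same law as $(X,u)$. In particular, $\pi P=\pi$.

If $Lh\le1/6$, then $\pi(\cdot|u)$ is strongly log-concave with parameter $2/(3h)$. Its Poincaré inequality gives, at stationarity,
$$\tfrac12\mathbb E[(g(X')-g(X))^2]\le2\,\mathbb E[\mathrm{var}(g(X)|u)]\le3h\,\pi(|\nabla g|^2).\tag{1}$$

## 3. Comparison with the Langevin diffusion

Inequality (1) says that one iteration achieves no more than the Langevin diffusion does in a time of order $h$. This section proves converses.

### 3.1. Factorisation through a Gaussian channel

Fix $G>0$. For a path $x$ and $v\in\mathbb R^D$, let $x^{t,v}$ be the path with $x_t$ replaced by $v$. Call $(x,v)$ *tame at $t$* if
$$|\nabla V_s(x^{t,v})|\le G\qquad\text{for }s=t,t+1,t+2 .$$
This condition involves only $v$, $x_{t-1}$, $x_{t+1}$ and $x_{t+2}$.

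For $j\in[3]_0$, let $\mathcal C_j=\{t\in[T]:t\equiv j\bmod4\}$. Given $p\in(0,1)$, define a Markov kernel $Q_j$ as follows. Independently over $t\in[T]$, draw $v_t\sim\mathrm N(x_t,hI)$ and $\vartheta_t\sim\mathrm{Bernoulli}(p)$. Put
$$S=\{t\in\mathcal C_j:\ \vartheta_t=1\text{ and }(x,v_t)\text{ is tame at }t\},$$
and output $B=(v,\vartheta,S,(x_t)_{t\notin S})$. Thus the states in $S$ are seen only through Gaussian noise.

We assume that, for some $\Gamma>0$,
$$Lh\le\frac1{200(N+1)^2},\qquad h(G^2+LD)\le\Gamma .\tag{2}$$
If $G^2=O(D)$, this allows $2h=\ell/D$ for any fixed $\ell$ once $D$ is large.

**Proposition 3.1 (factorisation).** *There is $p=p(N,\Gamma)>0$, with $1/p\in\mathbb N$, such that under (2), for each $j\in[3]_0$, we have $P=Q_jR_j$ for some Markov kernel $R_j$.* ◁

The obvious attempt is to let $v_t$ be the centre $u_t$ and to discard $x_t$ with a fixed probability. This fails, because the weight of $x_t$ can be arbitrarily large given $u_t$. The proof instead couples $v_t$ to the particles through the conditional law of the centre given all $N+1$ of them. If $x_t$ has a much larger weight than the other particles, then a centre drawn from this law is very unlikely to make those particles look typical. This small probability pays for the large weight.

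### 3.2. Contraction of entropy and variance

**Proposition 3.2 (entropy contraction).** *Assume (2) and that $\pi$ satisfies $\mathrm{LSI}(\alpha)$. Let $d\mu/d\pi\le M$. Let $\delta$ be the probability that $(X,v_t)$ fails to be tame at $t$ for some $t$, where $X\sim\mu$ and $v_t\sim\mathrm N(X_t,hI)$. Then*
$$\mathrm{KL}(\mu P|\pi)\le\Big(1-\frac{p\alpha h}{16}\Big)\mathrm{KL}(\mu|\pi)+\delta\log\frac{eM}\delta.\qquad◁$$

When the gradients are bounded, tameness is automatic and we obtain a two-sided comparison. Let $\mathrm{gap}(P)$ be one minus the norm of $P$ on the mean-zero functions in $L^2(\pi)$.

**Theorem 3.3 (spectral gap).** *Assume that $|\nabla V_t|\le G$ everywhere, for all $t$, and that (2) holds. Then, for every $T$ and $D$,*
$$\frac p{32}\,h\,\gamma(\pi)\le\mathrm{gap}(P)\le3h\,\gamma(\pi).\qquad◁$$

No mixing or convexity assumption is made here. The gradient condition holds with $G^2=O(D)$, for instance, in linear models with bounded coefficient matrices and independent logistic or Student noise coordinates. For such models, the gap is of order $1/D$ uniformly in $T$ exactly when $\gamma(\pi)$ is bounded away from zero.

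**Example (classical MCMC kernels).** If $T=N=1$, then $P$ is Barker's random-walk kernel. Theorem 3.3 says that its gap is of order $\gamma(\pi)/D$, and that the same formula persists for all $T$. ◁

## 4. Mixing in high dimensions

### 4.1. High-dimensional regime

We now allow Gaussian tails, and hence unbounded gradients. The chain starts near some path $x^\circ$. The algorithm commutes with translations, so we take $x^\circ=0$. For an interval $I\subseteq[T]$, let $\pi^I$ be the conditional law of $(x_t)_{t\in I}$ under $\pi$, given that $x_t=0$ for $t\notin I$.

**A2.** $|\nabla V_t(0)|\le b\sqrt D$ for all $t$. ◁

**A3.** $\pi^I$ satisfies $\mathrm{LSI}(\alpha)$ for every interval $I\subseteq[T]$. ◁

**A4.** The initial states $X_t[0]$, $t\in[T]$, are independent. Each satisfies $|X_t[0]|\le b\sqrt D$ and has a density bounded by $e^{bD}$. ◁

Assumption A4 describes a cold start. For example, one may add independent uniform noise on $[-1,1]$ to each coordinate of $x^\circ$. Every coordinate can then be wrong by an amount of order one.

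**Example (log-concave models).** If $\nabla^2V\succeq\alpha I$, then A3 follows from the Bakry–Émery criterion. This covers contractive linear-Gaussian dynamics, with dense transition matrices, combined with smooth log-concave likelihoods. It also covers the Gaussian random-walk model in the experiments of Finke and Thiery. There one can take $x^\circ$ to be the observation sequence, and A2 asks that its increments be $O(\sqrt D)$. ◁

**Example (multimodal likelihoods).** Let
$$V_t(x)=\tfrac12|x_t-Fx_{t-1}|^2+\sum_{d=1}^Dg_{t,d}(x_{t,d}),$$
where the $g_{t,d}$ and their first two derivatives are uniformly bounded. The argument of Bauerschmidt and Bodineau (2019) gives A3 once $\|F\|_{\rm op}$ is below a constant depending only on $\sup|g_{t,d}|$. The matrix $F$ may be dense, and the conditional laws of the coordinates may be multimodal. ◁

For the rest of this section, assume A1–A4. Constants depend only on $(L,b,\alpha,N)$. We write $X[k]$ for the $k$th iterate and $\mu_k$ for its law. The results involve a small constant $\ell_0$, and we measure the step size by
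$$\bar D=\ell_0/h .$$
Under the scaling of Finke and Thiery, $\bar D$ is a constant multiple of $D$.

### 4.2. Convergence of the whole path

To apply Proposition 3.2, we need the chain to avoid large gradients. Global entropy bounds do not show this, since the initial relative entropy, of order $DT$, could a priori accumulate at a single time step.

**Proposition 4.1 (stability).** *There is a constant $A\ge1$ with the following property. Let $\ell_0\le A^{-2}$, $D\le\bar D$ and $\mathcal K=\{x:\max_t|x_t|^2\le A\bar D\}$. Then, for all $k$,*
$$\mathbb P(X[l]\notin\mathcal K\text{ for some }l\le k)\le T(k+1)e^{-10\bar D}.\qquad◁$$

Our first main result follows from Propositions 3.2 and 4.1.

**Theorem 4.2 (mixing of the path).** *There are constants $\ell_0,c,C>0$ such that, if $D+\log T\le\bar D$, then for all $k\ge0$,*
$$\mathrm{KL}(\mu_k|\pi)\le C\big(DTe^{-chk}+e^{-2\bar D}\big).\qquad◁$$

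Neither the factor $1/h$ nor the factor $\log T$ in the resulting mixing time can be removed.

**Proposition 4.3 (lower bound).** *Let $V_t(x)=|x_t|^2/2$. There are universal constants $c,C>0$ and an initial law satisfying A4 with $b=3$ such that, for all $N,D,T,k$ and all $h\le c$,*
$$\|\mu_k-\pi\|\ge1-CT^{-1}e^{Chk}.\qquad◁$$

### 4.3. Stability as $T\to\infty$

Our second main result places no restriction on the horizon. Superscripts $t,d$ denote the marginal of the coordinate $x_{t,d}$.

**Theorem 4.4 (mixing of marginals).** *The constants in Theorem 4.2 can be chosen so that the following holds. Let $T$ be arbitrary, $2D\le\bar D$ and $k\le e^{\bar D/4}$. Then*
$$\frac1{DT}\sum_{t=1}^T\sum_{d=1}^D\varrho(\mu_k^{t,d},\pi^{t,d})\le C\big(e^{-chk}+e^{-\bar D/2}\big),$$
*and, for every interval $J\subseteq[T]$ with $|J|\le\bar D$,*
$$\|\mu_k-\pi\|_J\le C\big(\bar D^2e^{-chk}+e^{-\bar D/2}\big).\qquad◁$$

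Substituting $2h=\ell/D$ and using Pinsker's inequality gives Table 1.

**Corollary 4.5 (complexity).** *Let the proposal variance be $\ell/D$ for a fixed $\ell\le\ell_0$. There is a constant $C$, which also depends on $\ell$, such that for $Ce^{-D}\le\varepsilon\le1/2$ the error is at most $\varepsilon$ after*

1. *$\lceil CD\log(1/\varepsilon)\rceil$ iterations, for the average one-dimensional marginal and any $T$;*
2. *$\lceil CD\log(D/\varepsilon)\rceil$ iterations, for any $D$ or fewer consecutive states in total variation and any $T$;*
3. *$\lceil CD\log(DT/\varepsilon)\rceil$ iterations, for the whole path in total variation, if $T\le e^D$.* ◁

The theorems also cover smaller $\varepsilon$, and larger $T$ in part 3. It suffices to take $\bar D$ of order $D+\log(1/\varepsilon)$ and $D+\log(T/\varepsilon)$, respectively.

## 5. Conclusion

**Comparison with classical MCMC algorithms.** One random-walk Metropolis update of the whole path corresponds to a Langevin time of order $1/(DT)$. One i-RW-CSMC update has a cost of the same order and corresponds to a time of order $1/D$. Our results show that this gain is realised from a cold start, with as few as two particles, and without spatial structure in the model.

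**Limitations.** Section 4 requires $\ell$ to be a sufficiently small constant. Its bounds contain a remainder which is exponentially small in $1/h$, and Theorem 4.4 covers exponentially many iterations rather than all of them. We therefore do not obtain a horizon-free spectral gap for models with Gaussian tails. The constant $p$ deteriorates quickly with $N$, so the bounds give no guidance on tuning.

**Extensions.** Proposition 3.2 uses only the smoothness of $V$, the invariance of $P$ and the factorisation. It therefore applies to any sampler for which the analogue of Proposition 3.1 can be proved. Ancestor sampling and embedded hidden Markov model samplers are natural candidates.

## Appendix A. Details for Section 3

### A.1. Proof of Proposition 3.1

Fix $j$ and $x$. In this proof, constants depend only on $(N,\Gamma)$.

**Step 1: forcing the indices.** Let $o_s$ be the difference between the largest and smallest of the values $V_s(z_{s-1}^n,z_s^{n'})$, for $n,n'\in[N]_0$. Given the particles and all earlier index draws, every $i\in[N]_0$ satisfies
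$$\mathbb P(A_s^n=i\mid\cdot)\ge\frac{e^{-o_s}}{N+1}\quad(n\in[N]),\qquad\mathbb P(K_s=i\mid\cdot)\ge\frac{e^{-o_s-o_{s+1}}}{N+1}.\tag{3}$$

For $t\in\mathcal C_j$, call $\{t-1,\dots,t+2\}$ the *window* of $t$. These windows are disjoint. Let $Z_t$ be the collection of particles in the window, not including the centres. Put $O_t=o_t+o_{t+1}+o_{t+2}$, which is a function of $Z_t$, and put $\lambda=2N+2$. Let $\sigma_t$ be any function of $Z_t$ with
$$0\le\sigma_t\le\big(e^{-O_t}/(N+1)\big)^\lambda.\tag{4}$$

Attach a coin with heads probability $\sigma_t^{1/\lambda}$ to each of the $\lambda$ draws $A_t^{1:N}$, $A_{t+1}^{1:N}$, $K_t$, $K_{t+1}$. The coins are independent given the particles, and they are tossed even for draws which are absent because $t$ is close to $T$. On heads, the draw returns a prescribed value: $1$ for $K_t$ and $0$ for the others. On tails, it is made from the residual distribution, which exists by (3). The law of the algorithm is unchanged.

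Say that $t$ *succeeds* if all its coins show heads. Given the particles, this has probability $\sigma_t$.

If $t$ succeeds, the output can be generated from the coins and the other particles without knowing $z_t^0=x_t$. Indeed, apart from the $\lambda$ forced draws, the time-$t$ particles enter only the draw of $K_{t-1}$ and the output. They do so through $z_t^{K_t}=z_t^1$.

**Step 2: choosing $\sigma_t$.** Put $y=x^{t,u_t}$, and let $\mathcal T$ be the event that $(x,u_t)$ is tame at $t$. Consider the at most six vectors $\nabla_{s-1}V_s(y)$ and $\nabla_sV_s(y)$, for $s=t,t+1,t+2$. Let $E$ be the event that
$$|z_r^n-y_r|^2\le C_0hD\qquad\text{and}\qquad|\langle g,z_r^n-y_r\rangle|\le C_0\sqrt h\,G$$
for each of these vectors $g$ and each particle $z_r^n$ in the window other than $z_t^0$.

Given $u_t$, each difference $z_r^n-y_r$ is a centred Gaussian vector with covariance at most $2hI$. By Markov's inequality, we can choose $C_0=C_0(N)$ so that $\mathbb P(E|u_t)\ge1/2$ on $\mathcal T$. Define
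$$\sigma_t=p\,\mathbb E\Big[\frac{\mathbb 1_{\mathcal T\cap E}}{\mathbb P(E|u_t)}\,\Big|\,Z_t\Big]\le2p\,\mathbb P(\mathcal T\cap E\mid Z_t).\tag{5}$$

We now verify (4). Let $g_1(v)=\nabla_tV_t(x^{t,v})$ and $g_2(v)=\nabla_tV_{t+1}(x^{t,v})$. On $\mathcal T\cap E$, a Taylor expansion at $y$ and (2) give
$$O_t\le C+2\sum_{i=1}^2|\langle g_i(u_t),x_t-u_t\rangle|+2L|x_t-u_t|^2.$$

Let $\bar z$ be the mean of $z_t^0,\dots,z_t^N$. Given $Z_t$, the centre $u_t$ has law $\mathrm N(\bar z,hI/(N+1))$. Hence, given $Z_t$,
$$\zeta:=\sum_{n=0}^N(z_t^n-u_t)\sim\mathrm N(0,(N+1)hI).$$
Moreover, $x_t-u_t=\zeta-\sum_{n=1}^N(z_t^n-u_t)$, and the terms of the last sum are controlled on $E$.

Let $\bar g_i$ be the projection of $g_i(\bar z)$ onto the ball of radius $G$. It is a function of $Z_t$. On $\mathcal T$, the vector $g_i(u_t)$ lies in this ball, so
$$|g_i(u_t)-\bar g_i|\le L|u_t-\bar z|\le L|\zeta| .$$
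Consequently, on $\mathcal T\cap E$,
$$O_t\le C+2|\langle\bar g_1,\zeta\rangle|+2|\langle\bar g_2,\zeta\rangle|+8L|\zeta|^2=:\Omega .$$
Since $O_t$ is a function of $Z_t$, it follows that
$$e^{\lambda O_t}\,\mathbb P(\mathcal T\cap E\mid Z_t)\le\mathbb E[e^{\lambda\Omega}\mid Z_t]\le C .$$
For the last inequality, apply Hölder's inequality to the three random terms of $\Omega$. The linear terms have variance at most $(N+1)\Gamma$. For the quadratic term, (2) gives $24\lambda L(N+1)h\le1/4$ and $LhD\le\Gamma$.

Together with (5), this proves (4) for all sufficiently small $p=p(N,\Gamma)$. We take $1/p$ to be an integer.

**Step 3: constructing $R_j$.** Let $Z_t^-$ be $Z_t$ with $z_t^0$ removed. By (5), for bounded $\varphi$,
$$\mathbb E[\mathbb 1\{t\text{ succeeds}\}\varphi(Z_t^-)]=p\int\mathrm N(dv;x_t,hI)\,\mathbb 1\{(x,v)\text{ is tame at }t\}\,\mathbb E[\varphi(Z_t^-)\mid u_t=v,E].\tag{6}$$
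The conditional expectation on the right does not depend on $x_t$. Taking $\varphi=1$ shows that $t$ succeeds with probability $\mathbb P(t\in S)$. Different windows are independent.

Given $B$, let $R_j$ proceed as follows.

- For $t\in S$, draw $Z_t^-$ from its law given $u_t=v_t$ and $E$, and set all coins of $t$ to heads.
- For $t\in\mathcal C_j\setminus S$, the state $x_t$ is known. Draw $Z_t$ and the coins of $t$ from their law given that $t$ does not succeed.
- Draw any particles outside the windows as in Algorithm 1. Then generate the indices and the output as in Step 1 of this proof.

This procedure uses only $B$. By (6), its output has law $P(x,\cdot)$ when $B\sim Q_j(x,\cdot)$. ∎

### A.2. Proofs of Proposition 3.2 and Theorem 3.3

We use two known results.

**(I)** (Ascolani, Lavenant and Zanella, 2024.) Let $X=(X^1,\dots,X^m)$ have density proportional to $e^{-\Phi}$ on a product of Euclidean spaces, with $0\prec aI\preceq\nabla^2\Phi\preceq a'I$. Then, for $F=f(X)\ge0$,
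$$\mathrm{Ent}(F)\le\frac{a'}a\sum_{i=1}^m\mathbb E\,\mathrm{Ent}(F\mid X^{-i}).$$
For arbitrary independent blocks, the same inequality holds with constant one; this is the classical tensorisation of entropy. By linearisation, both statements also hold for variances.

**(II)** (Chen et al., 2022, forward step of the proximal sampler.) If $\pi$ satisfies $\mathrm{LSI}(\alpha)$, then
$$\mathrm{KL}\big(\mu*\mathrm N(0,hI)\,\big|\,\pi*\mathrm N(0,hI)\big)\le\frac{\mathrm{KL}(\mu|\pi)}{1+\alpha h}.$$
The same holds for the $\chi^2$-divergence, with $\gamma(\pi)$ in place of $\alpha$.

The Cramér–Rao bound gives $\alpha\le\gamma(\pi)\le2L$. Hence $\alpha h\le\gamma(\pi)h\le1$ under (2).

*Proof of Proposition 3.2.* Let $X\sim\pi$, $B\sim Q_j(X,\cdot)$ and $F=(d\mu/d\pi)(X)$. By Proposition 3.1, invariance and the data-processing inequality,
$$\Delta:=\mathrm{KL}(\mu|\pi)-\mathrm{KL}(\mu P|\pi)\ge\mathrm{KL}(\mu|\pi)-\mathrm{KL}(\mu Q_j|\pi Q_j)=\mathbb E\,\mathrm{Ent}(F|B).$$

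We first remove the tameness condition. Put $S_0=\{t\in\mathcal C_j:\vartheta_t=1\}$ and $B_0=(v,\vartheta,(X_t)_{t\notin S_0})$. Let $\mathcal G$ be the event that $(X,v_t)$ is tame at every $t\in\mathcal C_j$. This event is determined by $B$ and also by $B_0$, and on it the two carry the same information. Therefore
$$\Delta\ge\mathbb E[\mathbb 1_{\mathcal G}\,\mathrm{Ent}(F|B_0)].$$

Let $\bar F=\mathbb E[F|B_0]$. Then $\mathrm{Ent}(F|B_0)\le\bar F\log(eM/\bar F)$ and $\mathbb E[\mathbb 1_{\mathcal G^c}\bar F]\le\delta$. The function $a\mapsto a\log(eM/a)$ is concave and increasing on $[0,M]$. Jensen's inequality thus gives
$$\Delta\ge\mathbb E\,\mathrm{Ent}(F|B_0)-\delta\log(eM/\delta).\tag{7}$$

Next, given $v$ and $X^{-j}:=(X_t)_{t\notin\mathcal C_j}$, the states $X_t$, $t\in\mathcal C_j$, are independent. Assign them independently and uniformly to $1/p$ groups. Each group is distributed as $S_0$, so tensorisation over the groups yields
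$$\mathbb E\,\mathrm{Ent}(F|B_0)\ge p\,\mathbb E\,\mathrm{Ent}(F|v,X^{-j}).\tag{8}$$

Finally, the potential of $\pi(\cdot|v)$ has Hessian between $(1/h-2L)I$ and $(1/h+2L)I$. The ratio of these bounds is at most two. By (I) and then (II),
$$\sum_{j=0}^3\mathbb E\,\mathrm{Ent}(F|v,X^{-j})\ge\frac12\,\mathbb E\,\mathrm{Ent}(F|v)\ge\frac12\,\frac{\alpha h}{1+\alpha h}\,\mathrm{KL}(\mu|\pi)\ge\frac{\alpha h}4\,\mathrm{KL}(\mu|\pi).$$
Averaging (7) and (8) over $j$ completes the proof. ∎

*Proof of Theorem 3.3.* Here $S=S_0$ always. Repeating the preceding argument with variances gives
$$\mathrm{var}\big(\mathbb E[g(X)|X']\big)\le\big(1-p\gamma(\pi)h/16\big)\,\mathrm{var}_\pi(g).$$
This bounds the squared norm of the adjoint of $P$, and so proves the lower bound.

For the upper bound, the left side of (1) equals $\mathrm{var}_\pi(g)-\mathrm{cov}(g(X),g(X'))$. It is therefore at least $\mathrm{gap}(P)\,\mathrm{var}_\pi(g)$. ∎

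## Appendix B. Details for Section 4

### B.1. Proof of Proposition 4.1

In this subsection $A\ge1\vee b^2$, $\ell_0\le A^{-2}$ and $D\le\bar D$. The constants $c,C$ depend on neither $A$ nor $\ell_0$. The proof relies on two lemmas.

**Lemma B.1 (drift).** *For $x\in\mathcal K$, $X'\sim P(x,\cdot)$ and $t\in[T]$,*
$$\Big|\mathbb E[X_t'-x_t]+\frac N{N+1}\,h\,\nabla_tV(x)\Big|\le Ch\sqrt{\bar D}.$$

*Proof.* Put $\xi_s^n=z_s^n-x_s$. Given the particles and the earlier draws, $K_t=n$ has probability $\Psi^n=\exp(a^n)/\sum_m\exp(a^m)$. After a Taylor expansion at $x$, and after dropping terms which do not depend on $n$, we may take
$$a^n=-\langle\nabla_tV(x),\xi_t^n\rangle-\big\langle\nabla_{t-1}V_t(x),\xi_{t-1}^{A_{t-1}^n}\big\rangle+r^n,\qquad|r^n|\le2L\max_{m,\,|s-t|\le1}|\xi_s^m|^2 .$$
The second derivatives of $\Psi^n$ in $a^{0:N}$ are bounded. With $\bar a$ the mean of $a^{0:N}$, we thus have
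$$\Psi^n=\frac{1+a^n-\bar a}{N+1}+O\big(\max_m|a^m|^2\big).$$

Insert this into $\mathbb E[X'_t-x_t]=\sum_n\mathbb E[\xi_t^n\Psi^n]$. The constant term and the terms involving $\xi_{t-1}$ contribute zero, because $\xi_t^{0:N}$ is centred and independent of $(\xi_{t-1}^{0:N},A_{t-1}^{0:N})$.

The vectors $z_t^n-u_t$, $n\in[N]_0$, are independent with law $\mathrm N(0,hI)$. With $\bar\xi_t$ the mean of $\xi_t^{0:N}$, this gives $\sum_n\mathbb E[\xi_t^n(\xi_t^n-\bar\xi_t)^{\mathsf T}]=NhI$. The terms involving $\nabla_tV$ therefore contribute $-Nh\nabla_tV(x)/(N+1)$.

On $\mathcal K$ we have $|\nabla V_s|^2\le CA\bar D$. So the remaining part of $\Psi^n$ has $L^2$-norm at most $CAh\bar D=CA\ell_0$. Testing against a unit vector and applying the Cauchy–Schwarz inequality bounds the norm of its contribution by
$$C\sqrt h\,A\ell_0=CA\sqrt{\ell_0}\,h\sqrt{\bar D}\le Ch\sqrt{\bar D}.\qquad∎$$

Fix $t_0\in[T]$ and $\theta\in(0,1]$. Define
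$$w_t=e^{-\theta|t-t_0|},\qquad\mathcal S(x)=\sum_tw_t|x_t|^2,\qquad\mathcal W(x)=\sum_tw_t\{V_t(x)-V_t(0)\}.$$

The next lemma shows that the weighted energy $\mathcal W$ is a Lyapunov function for the gradient flow. It is a local form of the known link between logarithmic Sobolev and Polyak–Łojasiewicz inequalities (see Chewi and Stromme, 2024).

**Lemma B.2 (coercivity).** *For a sufficiently small constant $\theta$ and all $x$,*
$$c\,\mathcal S-CD\le\mathcal W\le C(\mathcal S+D),\qquad\langle\nabla\mathcal W,\nabla V\rangle\ge c\,\mathcal S-CD,\qquad\sum_t|\nabla_t\mathcal W|\le C\sqrt{\mathcal S+D}.$$

*Proof.* Until $\theta$ is fixed, constants do not depend on it. For an interval $I$ and $y\in(\mathbb R^D)^I$, let $V^I(y)$ be $V$ evaluated at $y$ extended by zeros. Put $\nu_y=\mathrm N(y,I)$ and $\mathcal H(y)=\mathrm{KL}(\nu_y|\pi^I)$.

Let $\eta$ be a standard Gaussian vector. By A3 and A1,
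$$\mathcal H(y)\le\frac1{2\alpha}\,\mathbb E|\nabla V^I(y+\eta)-\eta|^2\le C\big(|\nabla V^I(y)|^2+D|I|\big).$$
In particular, $\mathcal H(0)\le CD|I|$ by A2. Hence we also have
$$\mathcal H(y)=\mathcal H(0)+\mathbb E[V^I(y+\eta)-V^I(\eta)]\le V^I(y)-V^I(0)+CD|I| .$$

By Otto and Villani (2000), $\mathrm{LSI}(\alpha)$ implies
$$W_2^2(\nu,\pi^I)\le(2/\alpha)\,\mathrm{KL}(\nu|\pi^I).\tag{9}$$
Thus $|y|^2=W_2^2(\nu_y,\nu_0)\le(4/\alpha)\{\mathcal H(y)+\mathcal H(0)\}$.

Apply these bounds to $y=(x_t)_{t\in I}$. Let $\partial I$ consist of the times $t\in[T]$ having a neighbour $s\in[T]$ such that exactly one of $s,t$ lies in $I$. Restoring the states outside $I$ changes only boundary terms, so
$$c\sum_{t\in I}|x_t|^2\le\min\Big\{\sum_{t\in I}|\nabla_tV(x)|^2,\ \sum_{t\in I}\{V_t(x)-V_t(0)\}\Big\}+CD|I|+C\sum_{t\in\partial I}|x_t|^2 .$$

Take $I=[t_0-r,t_0+r]\cap[T]$, multiply by $(1-e^{-\theta})e^{-\theta r}$, and sum over $r\ge0$. A time $t$ receives total weight $w_t$ as a member of $I$, and at most $4\theta w_t$ as a member of $\partial I$. Also $\sum_tw_t\le3/\theta$. For small $\theta$, the boundary terms are absorbed on the left, and
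$$c\,\mathcal S\le\min\Big\{\sum_tw_t|\nabla_tV|^2,\ \mathcal W\Big\}+CD/\theta .$$

By A1 and A2, $\sum_tw_t|\nabla V_t|^2\le C(\mathcal S+D/\theta)$. Furthermore,
$$\nabla_t\mathcal W=w_t\nabla_tV+(w_{t+1}-w_t)\nabla_tV_{t+1},\qquad|w_{t+1}-w_t|\le2\theta w_t .$$
It follows that
$$\langle\nabla\mathcal W,\nabla V\rangle\ge\sum_tw_t|\nabla_tV|^2-C\theta(\mathcal S+D/\theta).$$
Fixing $\theta$ small enough proves both lower bounds. The upper bounds follow from A1, A2 and the Cauchy–Schwarz inequality. ∎

*Proof of Proposition 4.1.* Let $x\in\mathcal K$, $X'\sim P(x,\cdot)$ and $Y=\mathcal W(X')-\mathcal W(x)$. By A1,
$$|Y-\langle\nabla\mathcal W(x),X'-x\rangle|\le C\sum_{t,n}w_t|\xi_t^n|^2 .$$
Lemmas B.1 and B.2 and Young's inequality therefore give $\mathbb EY\le-ch\,\mathcal S(x)+Ch\bar D$.

Moreover,
$$|Y|\le\sum_{t,n}\big\{|\langle\nabla_t\mathcal W(x),\xi_t^n\rangle|+Cw_t|\xi_t^n|^2\big\}.$$
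By the triangle inequality, the subexponential norm of $Y$ is at most $C\sqrt{h(\mathcal S(x)+\bar D)}$. This is bounded by a constant, since $h\,\mathcal S\le CA\ell_0\le C$ on $\mathcal K$.

Using $e^y\le1+y+y^2e^{|y|}$, we obtain, for a sufficiently small constant $\beta>0$,
$$\mathbb Ee^{\beta Y}\le1+\beta\,\mathbb EY+C\beta^2h(\mathcal S(x)+\bar D)\le1-ch\,\mathcal S(x)+Ch\bar D .$$
The right side is at most one unless $\mathcal S(x)\le C\bar D$, in which case $\mathcal W(x)\le C\bar D$. Hence
$$Pe^{\beta\mathcal W}\le e^{\beta\mathcal W}+e^{C\bar D}\qquad\text{on }\mathcal K .$$

Let $\tau$ be the exit time of the chain from $\mathcal K$. By A4, $X[0]\in\mathcal K$ and $\mathcal W(X[0])\le CD$. Therefore
$$\mathbb E\exp\{\beta\mathcal W(X[\tau\wedge k])\}\le(k+1)e^{C\bar D}.$$
If $|x_{t_0}|^2>A\bar D$, then $\mathcal W(x)\ge(cA-C)\bar D$ by Lemma B.2. Markov's inequality and a union bound over $t_0$ give
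$$\mathbb P(\tau\le k)\le T(k+1)e^{-(c\beta A-C)\bar D}.$$
It remains to choose $A$ large. ∎

### B.2. Proof of Theorem 4.2

The proof of Lemma B.2, with $I=[T]$, gives $V(x)-V(0)\ge c|x|^2-CDT$. On the support of $\mu_0$, we have $V(x)-V(0)\le CDT$. So the density of $\pi$ is at least $e^{-CDT}$ there, and $d\mu_0/d\pi\le M=e^{CDT}$. By invariance, $d\mu_k/d\pi\le M$ for all $k$.

Fix $A$ as in Proposition 4.1, and put $G=(b+3L\sqrt A)\sqrt{\bar D}$. If $x\in\mathcal K$ and $|v_t-x_t|^2\le\bar D$, then $(x,v_t)$ is tame at $t$. Choose $\ell_0\le A^{-2}\wedge\frac1{44}$ so small that (2) holds with $\Gamma=1$.

Since $h\le\ell_0$,
$$\mathbb P(|v_t-x_t|^2>\bar D)\le2^{D/2}e^{-\bar D/(4h)}\le e^{-10\bar D}.$$
Also $DT\le e^{\bar D}$. By Proposition 4.1, the quantity $\delta$ of Proposition 3.2 for $\mu_k$ thus satisfies $\delta_k\le(k+2)e^{-9\bar D}$.

Let $\rho=p\alpha h/16$, which is a constant multiple of $1/\bar D$, and let $k_*=\lceil3\bar D/\rho\rceil\le C\bar D^2$. For $k\le k_*$,
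$$\delta_k\log(eM/\delta_k)\le CDT\delta_k+\sqrt{\delta_k}\le Ce^{-3\bar D}.$$
Iterating Proposition 3.2 gives, for $k\le k_*$,
$$\mathrm{KL}(\mu_k|\pi)\le CDTe^{-\rho k}+C\rho^{-1}e^{-3\bar D}\le C\big(DTe^{-\rho k}+e^{-2\bar D}\big).$$
At $k=k_*$ this is at most $Ce^{-2\bar D}$. Relative entropy does not increase afterwards. ∎

### B.3. Proof of Proposition 4.3

In this model the $T$ states evolve independently, each with a kernel $P_1$ which leaves $\pi_1=\mathrm N(0,I)$ invariant. At stationarity, the old and new states are independent and identically distributed given the unordered set of particles. Hence $P_1$ is self-adjoint and positive semidefinite. It also commutes with $x\mapsto-x$.

Let $\chi:\mathbb R^D\to[0,1]$ be even and $1$-Lipschitz, equal to one for $|x|\le2\sqrt D$ and to zero for $|x|\ge3\sqrt D$. Then $\pi_1(\chi=1)\ge3/4$. Put $\psi(x)=\chi(x)\sin x_1$, where $x_1$ now denotes the first coordinate. This function is odd and $2$-Lipschitz, and
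$$\pi_1(\psi^2)\ge(1-e^{-2})/2-1/4>1/6 .$$

Start each state independently from $\nu=(\chi+\psi)\pi_1/\pi_1(\chi)$, which satisfies A4 with $b=3$. By parity, Jensen's inequality for the spectral measure of $\psi$, and (1),
$$\nu P_1^k\psi=\frac{\pi_1(\psi P_1^k\psi)}{\pi_1(\chi)}\ge\frac16(1-72h)^k\ge\frac16e^{-Chk}$$
for $h$ below a universal constant.

The statistic $T^{-1}\sum_t\psi(x_t)$ has mean zero under $\pi$. Its variance is at most $1/T$ under both $\pi$ and $\mu_k$. Chebyshev's inequality completes the proof. ∎

### B.4. Proof of Theorem 4.4

For $I=\{s_0,\dots,s_1\}$, regard $\pi^I$ as a Feynman–Kac model. To do so, set $x_{s_0-1}=0$ in the first potential and add $V_{s_1+1}(x_{s_1},0)$ to the last. This model satisfies A1–A4 with $(2L,2b)$ in place of $(L,b)$. We choose all the preceding constants to be valid for these values.

Let $\mu_k^I$ be the law after $k$ iterations of Algorithm 1 for this model, started from $(X_t[0])_{t\in I}$.

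**Lemma B.3 (finite speed of propagation).** *There is a constant $C_1$ with the following property. Let $J\subseteq I\subseteq I'$ be intervals, with $D+\log|I|\le\bar D$. Suppose that $I$ contains every time in $I'$ within distance $C_1\bar Dk$ of $J$. Then*
$$\|\mu_k^I-\mu_k^{I'}\|_J\le3(k+1)e^{-\bar D}.$$

*Proof.* Run both chains with the same initial states on $I$, the same Gaussian increments, and common random numbers for the index draws. Suppose that their current states agree on an interval $H\subseteq I$, and that the chain on $I$ lies in $\mathcal K$. The particles then agree on $H$.

Consider a time $s\in H$ at distance at least two from both ends of $H$. The quantities $o_s$ and $o_{s+1}$ are the same for the two chains. As in Appendix A.1, use (3) to attach common coins, with heads probability $e^{-o_s-o_{s+1}}/(N+1)$, to the draws $A_s^{1:N}$ and $K_s$. Heads forces the value $0$. Call $s$ a *cut* if all these coins show heads.

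On $\mathcal K$ we have $\mathbb E[o_s+o_{s+1}]\le C$. By Jensen's inequality, $s$ is therefore a cut with probability at least $c>0$. Cuts at times three or more apart are independent. Thus, for large $C_1$, there is a cut within distance $C_1\bar D-1$ of each end of $H$, except with probability $2e^{-\bar D}$.

Let $s<s'$ be cuts. The ancestors $A_s^{0:N}$ agree, so the weights and ancestors agree at times $s+1,\dots,s'$. The indices $K_{s'}$ agree, so $K_{s'-1},\dots,K_{s+1}$ agree as well. The new states therefore agree on $\{s+1,\dots,s'\}$. No cut is needed at an end of $H$ which is also an end of $I'$.

Hence each iteration shortens $H$ by at most $C_1\bar D$ at either end, except with probability $2e^{-\bar D}$. By Proposition 4.1, the chain on $I$ leaves $\mathcal K$ within $k$ iterations with probability at most $(k+1)e^{-9\bar D}$. ∎

*Proof of Theorem 4.4.* We may assume that $\bar D$ exceeds a large constant, since otherwise the bounds are trivial. Put $r=\lceil C_2\bar D(k+\bar D^2)\rceil$ for a large constant $C_2$. Then $8r\le e^{\bar D/2}$.

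Let $J$ be an interval with $|J|\le2r$. For $i\ge0$, let $I_i$ be the set of times in $[T]$ within distance $2^ir$ of $J$. Then $|I_i|\le2^{i+2}r$, and in particular $D+\log|I_0|\le\bar D$. Lemma B.3 with $I'=[T]$ gives
$$\|\mu_k-\mu_k^{I_0}\|_J\le Ce^{-\bar D/2}.\tag{10}$$

We next compare $\pi^{I_0}$ with $\pi$, using auxiliary chains with smaller step sizes. Put $\bar D_i=2^{i/3}\bar D$. Then
$$D+\log|I_{i+1}|\le\bar D+i\log2\le\bar D_i .$$
Run the chains on $I_i$ and $I_{i+1}$ with step size $\ell_0/\bar D_i$ for $k_i=\lceil C\bar D_i^2\rceil$ iterations. By Theorem 4.2 and Pinsker's inequality, each is then within $Ce^{-\bar D_i}$ of its target in total variation.

If $C_2$ is large, then $C_1\bar D_ik_i\le2^ir$, so Lemma B.3 applies to these two chains. It follows that
$$\|\pi^{I_i}-\pi^{I_{i+1}}\|_J\le C\bar D_i^2e^{-\bar D_i}.$$
Since $I_i=[T]$ for large $i$, summation gives
$$\|\pi^{I_0}-\pi\|_J\le Ce^{-\bar D/2}.\tag{11}$$

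For the original step size, Theorem 4.2 gives
$$\mathrm{KL}(\mu_k^{I_0}|\pi^{I_0})\le C\big(D|I_0|e^{-chk}+e^{-2\bar D}\big).\tag{12}$$
As $k=\bar Dhk/\ell_0$, we have $D|I_0|\le C\bar D^4(1+hk)$. Pinsker's inequality and (10)–(12) now prove the total variation bound, after decreasing $c$.

For the averaged bound, partition $[T]$ into intervals $J$ with lengths between $r$ and $2r$, or take $J=[T]$ if $T<r$. In either case $|I_0|\le3|J|$. By (10), (11) and the Cauchy–Schwarz inequality,
$$\frac1{D|J|}\sum_{t\in J}\sum_{d=1}^D\varrho(\mu_k^{t,d},\pi^{t,d})\le Ce^{-\bar D/2}+\frac{W_2(\mu_k^{I_0},\pi^{I_0})}{\sqrt{D|J|}} .$$
By (9) and (12), the last term is at most $C(e^{-chk/2}+e^{-\bar D})$. Averaging over the intervals, with weights $|J|/T$, completes the proof. ∎
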